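# Triadic Closure in Ranked Graphs via Interval Labeling: Unique Games Hardness for Minimum Fill-In and Trivially Perfect Completion

Claude

*Autonomous unpublished manuscript*

## Abstract

Graphs without open wedges are disjoint unions of cliques, and labelings based on strong triadic closure give constant-factor approximations for editing a graph into this form. We study what happens when nodes are ranked and an open wedge must be closed, by adding an edge, unless its center ranks high enough. Two natural rules of this kind give classical problems: minimum fill-in and trivially perfect completion. Assuming the Unique Games Conjecture and P ≠ NP, we prove that neither problem has a polynomial-time constant-factor approximation, where the objective is the number of added edges. For minimum fill-in, this conclusion was previously known under the Small Set Expansion Hypothesis. Both results follow from the hardness of a labeling problem in which groups of variables must agree on a value from a prescribed interval. We show that its linear programming relaxation has an unbounded integrality gap by combining Ramsey's theorem with vertex isoperimetry in the hypercube.

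## 1 Introduction

Triadic closure is the principle that two people with a common friend should be connected. Enforcing it everywhere turns a graph into a disjoint union of cliques. Veldt (2022) showed that the resulting clustering problems, cluster editing and cluster deletion, are within a factor of two of simple problems that only label the pairs in open wedges. This gives fast constant-factor algorithms, whose guarantees have since been improved (Balmaseda et al., 2024; Adriaens & Tatti, 2026).

Hierarchical structure calls for a weaker rule, since a leader may have many followers who do not know each other. Suppose that we may rank the nodes, and that we want to add as few edges as possible.

- If an open wedge is allowed only when its center outranks *both* ends, we obtain *trivially perfect completion*. Trivially perfect graphs have been proposed as a model of hierarchical communities (Nastos & Gao, 2013).
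- If an open wedge is allowed when its center outranks *at least one* end, we obtain chordal completion, or *minimum fill-in*. This is also the problem of ordering a sparse positive definite matrix so that Gaussian elimination creates few new nonzeros (Rose, 1972).

We ask whether some lower bound for these objectives can be rounded with constant loss, as it can for clustering.

*Approximation algorithms.* Minimum fill-in is NP-hard (Yannakakis, 1981). Natanzon, Shamir, and Sharan (2000) find a solution with at most $8\,\mathit{OPT}^2$ added edges. Methods based on separators give guarantees for the total number of edges in the completed graph (Agrawal et al., 1993). No constant factor is known for the number of added edges.

*Hardness results.* Cao and Sandeep (2017) ruled out a polynomial-time approximation scheme for minimum fill-in unless P = NP. Wu, Austrin, Pitassi, and Liu (2014) ruled out every constant factor under the Small Set Expansion Hypothesis. That hypothesis implies the Unique Games Conjecture (UGC) of Khot (2002), as shown by Raghavendra and Steurer (2010). To our knowledge, the converse is open.

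**The present work: hardness of every constant factor via interval labeling.** We derive hardness of every constant factor from the UGC, with no expansion hypothesis. Our route passes through a labeling problem that we call *minimum interval labeling*. We prove the following.

- The basic linear programming (LP) relaxation of minimum interval labeling has an unbounded integrality gap as the number of labels grows. This result is unconditional.
- Assuming the UGC and P ≠ NP, minimum fill-in on unweighted graphs has no polynomial-time constant-factor approximation.
- Under the same assumptions, neither does trivially perfect completion. This extends to completion into any class that contains the trivially perfect graphs and consists of gem-free graphs.

A recent preprint announces a proof of the UGC (OpenAI, 2026). We do not rely on it. Given that result, our hardness theorems need only P ≠ NP.

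## 2 Preliminaries and Related Work

All graphs are finite, simple, and undirected. We write $[k]=\{1,\dots,k\}$. A node is *universal* if it is adjacent to all other nodes. A *gem* is a four-node path $P_4$ together with a universal node. A graph is *gem-free* if it has no induced gem.

**Open wedges.** An open wedge is an induced path on three nodes. Its middle node is the *center*, and the other two are its *ends*. A *ranking* is a linear order of the nodes.

### 2.1 Completion Objectives

For a graph class $\mathcal C$, a *$\mathcal C$-completion* of $G=(V,E)$ is a graph $H=(V,E\cup E')$ in $\mathcal C$, where $E'\cap E=\emptyset$. Its cost is $|E'|$. The $\mathcal C$-completion problem asks for a completion of minimum cost.

**Minimum fill-in.** Here $\mathcal C$ is the class of *chordal* graphs, which have no induced cycle of length at least four. A graph is chordal exactly when it has a ranking in which the higher neighbors of each node form a clique (Fulkerson & Gross, 1965). Equivalently, no open wedge has its center below both ends. Intersection graphs of intervals are chordal.

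**Trivially perfect completion.** Here $\mathcal C$ is the class of graphs with no induced $P_4$ or $C_4$. These are the graphs obtained from rooted forests by joining each node to all its ancestors (Golumbic, 1978).

They are also the graphs with a ranking that places the center of every open wedge above both ends. For a forest, rank ancestors above descendants. Conversely, both $P_4$ and $C_4$ contain two open wedges such that the center of each is an end of the other, which rules out such a ranking.

### 2.2 The Interval Labeling Objective

An instance of *minimum interval labeling* with $k$ labels, written $\mathrm{minIL}_k$, has a set $Y$ of variables and a list $\mathcal E$ of constraints. Each constraint $e$ has a nonempty *scope* $Y_e\subseteq Y$ and a nonempty interval

$$I_e=\{\ell_e,\ell_e+1,\dots,r_e\}\subseteq[k].$$

A labeling $\sigma\colon Y\to[k]$ *satisfies* $e$ if all variables in $Y_e$ receive the same label and this label lies in $I_e$. We call that label the *value* of $e$. The goal is to minimize the number of violated constraints. Constraints may be repeated. In the *weighted* version they carry positive rational weights.

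The *incidence graph* of a set of constraints joins each of them to the variables in its scope.

**Observation 2.1.** *A set of constraints can be satisfied simultaneously if and only if, in each component of its incidence graph, the intervals intersect pairwise. A satisfying labeling can then be found in polynomial time.*

Indeed, all variables in a component must share a label, and pairwise intersecting intervals have a common point.

Thus minIL is a multicut problem in which constraint nodes are deleted to separate disjoint intervals. Related problems in which edges are cut have 2-approximations. These include uniform metric labeling (Kleinberg & Tardos, 2002) and undirected multicut when the demand graph excludes an induced matching of fixed size (Chekuri & Madan, 2017).

### 2.3 Completion and Strong Triadic Closure

In strong triadic closure labeling with edge additions (Sintos & Tsaparas, 2014), added edges are weak and create no further obligations. The same convention gives a lower bound for each ranked problem: choose a ranking and close only the forbidden wedges of the input graph.

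This bound cannot be rounded with constant loss. On a cubic graph with $n$ nodes it is at most $3n$. A cubic expander has treewidth $\Omega(n)$, so each of its chordal completions contains a clique on $\Omega(n)$ nodes and costs $\Omega(n^2)$. Trivially perfect graphs are chordal, so the example covers both problems. Our hardness results show that, under their assumptions, replacing this lower bound by a stronger one cannot lead to a polynomial-time constant-factor rounding.

## 3 Hardness of Interval Labeling

We first recall a general way to turn integrality gaps into hardness, and then construct the gap. All proofs omitted from Sections 3 and 4 appear in the appendix.

### 3.1 A Hardness Primitive

Let $\Gamma$ be a finite set of relations on $[k]$. An instance of $\mathrm{MinCSP}(\Gamma)$ consists of constraints with positive rational weights, each requiring a tuple of variables to lie in a relation from $\Gamma$. The objective is the total violated weight.

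The *basic LP* chooses a distribution on $[k]$ for each variable and a distribution on tuples of labels for each constraint. The marginals of a constraint's distribution must equal the distributions of its variables. The LP minimizes the weighted sum of the probabilities that constraints are violated. Its *integrality gap* is the supremum, over instances, of the optimum divided by the LP optimum.

**Theorem 3.1** (Ene, Vondrák, and Wu, 2013; in the form of Theorem 1 of Dalmau, Krokhin, and Manokaran, 2018). *Suppose $\Gamma$ contains the binary equality relation, and let $\beta$ be smaller than the integrality gap of the basic LP for $\mathrm{MinCSP}(\Gamma)$. Assuming the UGC, it is NP-hard to approximate $\mathrm{MinCSP}(\Gamma)$ within a factor $\beta$.*

For $k\ge2$, let $\Gamma_k$ consist of the relations $\{(a,\dots,a):a\in I\}$, for all nonempty intervals $I\subseteq[k]$ and all arities from $1$ to $k$. It contains binary equality. Every instance of $\mathrm{MinCSP}(\Gamma_k)$ is a weighted instance of $\mathrm{minIL}_k$.

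### 3.2 An Unbounded Integrality Gap

> **Construction 1.** The instance $\mathcal I(d,k)$, for $k>d\ge1$.
>
> *Variables:* the subsets of $[k]$ of size $d+1$.
>
> *Constraints:* one for each subset $T\subseteq[k]$ of size $d$.
>
> *Scope of $T$:* all sets $T\cup\{y\}$ with $y\in[k]\setminus T$.
>
> *Interval of $T$:* $\{\min T,\dots,\max T\}$.

The LP can label each variable by a uniformly random one of its own elements. An actual labeling has more freedom, because the value of $T$ may fall between two elements of $T$. Ramsey's theorem removes this freedom: on a suitable subset of $[k]$, the value almost always lies near one element of $T$. This step is modeled on the Ramsey argument of Alon, Livni, Malliaris, and Moran (2019) for private learning of thresholds, a task closely tied to the interior point problem (Bun et al., 2015).

After this step, the violated constraints must essentially separate a hypercube. We use the following standard consequence of vertex isoperimetry (Harper, 1966; Talagrand, 1993).

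**Lemma 3.2.** *Let $B$ be a set of nodes in the hypercube $\{-1,1\}^d$. If every component left after removing $B$ has at most $2^{d-1}$ nodes, then $|B|\ge 2^d/(5\sqrt d)$.*

**Theorem 3.3.** *For every $d\ge1$, there are an integer $k$ and nonnegative rational weights on the constraints of $\mathcal I(d,k)$, summing to one, such that:*

1. *the basic LP has value at most $1/(d+1)$;*
2. *every labeling violates weight at least $1/(10\sqrt d)$.*

*In particular, the integrality gap for $\mathrm{MinCSP}(\Gamma_k)$ is at least $\sqrt d/10$.*

Applying Theorem 3.1 and removing the weights gives the starting point for our reductions.

**Corollary 3.4.** *Assume the UGC and P ≠ NP. For every constant $\alpha\ge1$ there is a constant $k$ such that unweighted $\mathrm{minIL}_k$ has no polynomial-time $\alpha$-approximation.*

## 4 Anchor Reductions to Completion

Both reductions contain a copy of the incidence graph, a set of *markers* that represent the intervals, and one heavy *anchor*. Discarding a constraint corresponds to joining it to the anchor. All other added edges are either too expensive to use or negligible in cost. Using large cliques to make edge modifications count discarded nodes is a known device; see Cao and Sandeep (2017) for fill-in and Cao and Xu (2026) for cluster deletion, both reducing from vertex cover.

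### 4.1 Node Weights via Cliques

Given positive integer node weights $w$, let adding the edge $uv$ cost $w(u)w(v)$. Let $G^w$ be the unweighted graph obtained by replacing each node $v$ with a clique of size $w(v)$, and each edge with all edges between the corresponding cliques.

**Lemma 4.1.**

1. *A chordal or trivially perfect completion of $(G,w)$ gives a completion of $G^w$ of the same type and cost.*
2. *A chordal or gem-free completion of $G^w$ of cost $c$ can be converted, in time polynomial in the size of $G^w$, into a completion of $(G,w)$ of the same type and cost at most $c$.*

In the next two constructions, the input is an unweighted instance of $\mathrm{minIL}_k$ with optimum $\mathit{OPT}^{IL}$. We write $N$ for the number of nodes in the constructed weighted graph, and $M\ge N^2$ is an integer parameter.

### 4.2 Reduction to Minimum Fill-In

> **Construction 2.** From $\mathrm{minIL}_k$ to minimum fill-in. Set $W=M^5$.
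>
> *Incidence graph:* give each constraint weight $1$ and each variable weight $M$. Join each constraint to its scope.
>
> *Markers:* add a node $m_I$ of weight $M^3$ for each nonempty interval $I\subseteq[k]$. Join distinct markers when their intervals intersect. Join each constraint $e$ to $m_{I_e}$.
>
> *Anchor:* add a node $z$ of weight $W$, joined to all markers.

A path between two nonadjacent markers whose interior avoids the anchor and its neighbors gives a long induced cycle through the anchor. A cheap chordal completion must therefore separate constraints with disjoint intervals.

**Theorem 4.2.** *The weighted graph in Construction 2 has a chordal completion of cost at most $(\mathit{OPT}^{IL}+1)W$. Conversely, from any chordal completion of cost $c<MW$, one can find in polynomial time a labeling that violates at most $c/W$ constraints.*

The loss in this reduction does not depend on $k$. This matters because the value of $k$ in Corollary 3.4 is far larger than $\alpha$.

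**Corollary 4.3.** *Assume the UGC and P ≠ NP. Minimum fill-in on unweighted graphs has no polynomial-time $\alpha$-approximation for any constant $\alpha$.*

### 4.3 Reduction to Trivially Perfect Completion

The markers of Construction 2 contain induced four-node paths, so we now encode the two endpoints of an interval separately. Existing edges enforce the upper endpoint, and expensive non-edges enforce the lower endpoint.

> **Construction 3.** From $\mathrm{minIL}_k$ to trivially perfect completion. Set $W=M^{4k+3}$.
>
> *Incidence graph:* as in Construction 2.
>
> *Guards:* for each constraint $e$, add a node $g_e$ of weight $M^{2\ell_e+1}$, joined to $e$.
>
> *Anchor and markers:* add a clique $z_0,z_1,\dots,z_k$, where $z_j$ has weight $W/M^{2j}$. The anchor is $z_0$. Join each constraint $e$ to all $z_j$ with $j>r_e$.
>
> *Apex:* add a universal node $q$ of weight $1$.

**Theorem 4.4.** *The weighted graph in Construction 3 has a trivially perfect completion of cost at most $(\mathit{OPT}^{IL}+1)W$. Conversely, from any gem-free completion of cost $c<MW$, one can find in polynomial time a labeling that violates at most $c/W$ constraints.*

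**Corollary 4.5.** *Assume the UGC and P ≠ NP. Let $\mathcal C$ be any class of gem-free graphs that contains all trivially perfect graphs. Then $\mathcal C$-completion on unweighted graphs has no polynomial-time $\alpha$-approximation for any constant $\alpha$.*

Besides trivially perfect graphs, such classes include cographs, ptolemaic graphs, and distance-hereditary graphs.

## 5 Discussion and Open Questions

Closing all open wedges at minimum cost is easy: complete each component to a clique. We have shown that, under the UGC and P ≠ NP, two ranked versions of this task have no constant-factor approximation.

Our results concern the number of added edges. The graphs we construct already contain very large cliques, so the reductions give no such hardness for treewidth or for the total size of a chordal completion. They also give no explicit factor that grows with the size of the graph. Since our value of $k$ comes from Ramsey's theorem, a first step would be to determine how the integrality gap of $\mathrm{minIL}_k$ grows with $k$.

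Two other rank rules remain to be classified. Forbidding the center of an open wedge from lying between its ends gives comparability graphs, and requiring it to lie between them gives proper interval graphs (Skrien, 1982; Feuilloley & Habib, 2021). Our reductions do not cover completion to these classes or to interval graphs.

## Appendix A. Proofs for Interval Labeling

### A.1 Proof of Lemma 3.2

We include the standard interpolation proof to obtain an explicit constant. Let $\mu$ be the uniform measure on the cube. We may assume $\mu(B)\le1/4$, since otherwise the claim holds.

There is a union $A$ of remaining components with $1/4\le\mu(A)\le1/2$. If some component has measure at least $1/4$, take it. Otherwise add components until the measure first reaches $1/4$. Every cube edge leaving $A$ ends in $B$.

Let $f(x)=\sum_S\hat f(S)\prod_{i\in S}x_i$ be the multilinear polynomial that equals the indicator of $A$ on the cube, and let $f_i=\partial f/\partial x_i$. For uniformly random $x$, orthogonality of the monomials gives

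$$
\frac3{16}\le\operatorname{Var}(f)=\sum_{S\ne\emptyset}\hat f(S)^2
=\int_0^1\sum_{i=1}^d\mathbb E_x\big[f_i(x)f_i(\rho x)\big]\,d\rho. \tag{1}
$$

Fix $x$ and $\rho\in[0,1)$. Let $y\in\{-1,1\}^d$ have independent coordinates with means $\rho x_i$. The variables $(y_i-\rho x_i)/\sqrt{1-\rho^2}$ are orthonormal and have mean zero. The covariance of the $i$th one with $f(y)$ is $\sqrt{1-\rho^2}\,f_i(\rho x)$. Bessel's inequality gives

$$(1-\rho^2)\sum_i f_i(\rho x)^2\le\operatorname{Var}(f(y))\le\frac14.$$

By Cauchy–Schwarz,

$$\sum_i|f_i(\rho x)|\le\frac{\sqrt d}{2\sqrt{1-\rho^2}}. \tag{2}$$

The product $f_i(x)f_i(\rho x)$ does not depend on $x_i$. It vanishes unless the edge through $x$ in direction $i$ leaves $A$. In that case one endpoint lies in $B$ and $|f_i(x)|=1/2$. Therefore

$$\mathbb E_x\big[f_i(x)f_i(\rho x)\big]\le 2\,\mathbb E_x\Big[\mathbf 1_B(x)\cdot\tfrac12|f_i(\rho x)|\Big].$$

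Substituting this into (1) and using (2) yields

$$\frac3{16}\le\mu(B)\frac{\sqrt d}{2}\int_0^1\frac{d\rho}{\sqrt{1-\rho^2}}=\mu(B)\frac{\pi\sqrt d}{4}.$$

Hence $\mu(B)\ge3/(4\pi\sqrt d)>1/(5\sqrt d)$. ∎

### A.2 Proof of Theorem 3.3

Set $\gamma=1/(10d^{3/2})$. By Ramsey's theorem, there is a $k\ge6d$ with the following property. Whenever the $(d+1)$-subsets of $[k]$ are colored with $(\lfloor1/\gamma\rfloor+1)^{d+1}$ colors, some set of $6d$ elements has all its $(d+1)$-subsets of one color. We use the instance $\mathcal I(d,k)$.

*The LP solution.* Give each variable $S$ the uniform distribution on the elements of $S$. For a constraint $T$, use this distribution:

- With probability $d/(d+1)$, pick a uniform element of $T$ and assign it to every variable in the scope.
- With probability $1/(d+1)$, assign to each variable $T\cup\{y\}$ its own extra element $y$.

Each variable $T\cup\{y\}$ receives each of its elements with probability $1/(d+1)$, so the marginals agree. The first case satisfies the constraint. Thus the LP value is at most $1/(d+1)$ for any weights that sum to one.

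*The choice of weights.* We will prove the following claim.

> For every probability distribution on labelings, some constraint is violated with probability at least $1/(10\sqrt d)$.

Consider the finite zero-sum game in which one player picks a constraint, the other picks a labeling, and the payoff is one if the constraint is violated and zero otherwise. By the claim and the minimax theorem, there is a distribution on constraints under which every labeling violates weight at least $1/(10\sqrt d)$. An optimal strategy solves an LP with integer coefficients, so it can be taken rational. Discarding constraints of weight zero gives an instance of $\mathrm{MinCSP}(\Gamma_k)$. It remains to prove the claim.

*Finding a homogeneous set.* Fix a distribution on labelings. For a $d$-set $T$ and $y\in[k]\setminus T$, put

$$p(T,y)=\Pr[T\text{ is satisfied and its value is less than }y].$$

Color each set $U=\{u_0<u_1<\dots<u_d\}$ by the vector

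$$\Big(\big\lfloor p(U\setminus\{u_i\},u_i)/\gamma\big\rfloor\Big)_{i=0}^d.$$

Let $R\subseteq[k]$ be a set of size $6d$ whose $(d+1)$-subsets all have the same color.

Suppose $T\subseteq R$ is a $d$-set, and $y<y'$ are elements of $R\setminus T$ with no element of $T$ between them. The position of $y$ in $T\cup\{y\}$ equals the position of $y'$ in $T\cup\{y'\}$. These two sets have the same color, so

$$\Pr[T\text{ is satisfied and its value lies in }[y,y')]=p(T,y')-p(T,y)<\gamma. \tag{3}$$

*Embedding a hypercube.* Split $R$ into $2d$ consecutive triples. Index them, from left to right, by

$$(1,-1),(1,1),(2,-1),(2,1),\dots,(d,-1),(d,1).$$

Write triple $(i,s)$ as $a_{i,s}<b_{i,s}<c_{i,s}$, and define its *window* to be $J_{i,s}=[a_{i,s},c_{i,s})$. The $2d$ windows are pairwise disjoint. For $x\in\{-1,1\}^d$, let

$$T_x=\{b_{1,x_1},\dots,b_{d,x_d}\}.$$

Given a labeling, call $x$ *good* if $T_x$ is satisfied and its value lies in $J_{i,x_i}$ for some $i$. Call $x$ *bad* otherwise.

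If $T_x$ is satisfied, its value lies in $[b_{1,x_1},b_{d,x_d}]$. If $x$ is nevertheless bad, the value lies in one of the $d-1$ gaps

$$[c_{i,x_i},\,a_{i+1,x_{i+1}}),\qquad 1\le i<d.$$

Inequality (3) applies to each gap. Thus, for every $x$,

$$\Pr[x\text{ is bad}]\le\Pr[T_x\text{ is violated}]+d\gamma. \tag{4}$$

*The bad points separate the cube.* Fix any labeling. If $x$ and $x'$ are neighbors in the cube, then $T_x\cup T_{x'}$ has size $d+1$ and is a variable in both scopes. If both points are good, the two constraints therefore have the same value.

It follows that the value is constant on each component of good points. This value lies in a unique window $J_{i,s}$. Since the windows are disjoint, every point $x$ in the component has $x_i=s$. The component thus has at most $2^{d-1}$ points. By Lemma 3.2, at least a $1/(5\sqrt d)$ fraction of the cube is bad.

This holds for every labeling. Averaging (4) over $x$ gives

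$$\mathbb E_x\Pr[T_x\text{ is violated}]\ge\frac1{5\sqrt d}-d\gamma=\frac1{10\sqrt d},$$

which proves the claim. ∎

### A.3 Proof of Corollary 3.4

We may take $\alpha$ to be an integer. Choose $d$ with $\sqrt d/10>2\alpha$, and take $k$ from Theorem 3.3. By Theorem 3.1, it suffices to turn an $\alpha$-approximation for unweighted $\mathrm{minIL}_k$ into a $2\alpha$-approximation for the weighted problem.

Consider a weighted instance with $m$ constraints, weights $\omega_e$, and optimum $\mathit{OPT}$. For each number $\tau$ that occurs as a weight, replace every constraint $e$ by

$$\left\lceil\frac m\tau\min\{\omega_e,\,3\alpha m\tau\}\right\rceil$$

unweighted copies. Run the assumed algorithm on each of these polynomial-size instances, and return the labeling of smallest original cost. If $\mathit{OPT}=0$, every run satisfies all constraints.

Otherwise, let $\tau$ be the largest weight violated by an optimal labeling. Then $\tau\le\mathit{OPT}\le m\tau$. The corresponding unweighted optimum is at most

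$$\frac m\tau\mathit{OPT}+m\le\frac{2m}\tau\mathit{OPT}\le2m^2.$$

The algorithm violates at most $2\alpha m^2$ copies. A constraint whose weight was truncated has $3\alpha m^2$ copies, so it is satisfied. The original cost is therefore at most $\tau/m$ times the number of violated copies, which is at most $2\alpha\,\mathit{OPT}$. ∎

## Appendix B. Proofs for Completion Problems

### B.1 Proof of Lemma 4.1

*Part 1.* If $H$ is a completion of $G$, then $H^w$ is a completion of $G^w$ with the same cost. Two nodes in the same replacement clique have equal closed neighborhoods. Neither $P_4$ nor a cycle of length at least four has two such nodes. Any induced copy of one of these graphs in $H^w$ therefore gives an induced copy in $H$.

*Part 2.* Choose one uniformly random representative from each replacement clique, independently. The representatives induce a completion of $G$. It has the required type because both classes are closed under induced subgraphs.

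Suppose $c_{uv}$ edges were added between the cliques of a non-edge $uv$. Their representatives are adjacent with probability $c_{uv}/(w(u)w(v))$. The expected weighted cost is thus $\sum c_{uv}=c$. Fix the representatives one at a time, each time minimizing the conditional expectation. This takes polynomial time and gives cost at most $c$. ∎

### B.2 Proof of Theorem 4.2

*From a labeling to a completion.* Take an optimal labeling, and let $D$ be its set of violated constraints. For $a\in[k]$, let $L_a$ consist of the variables with label $a$ and the satisfied constraints with value $a$. Let $K_a=\{m_I:a\in I\}$, which is already a clique. Make each $L_a\cup K_a$ a clique, and make every node in $D$ universal.

Every original edge at a satisfied constraint of value $a$ lies inside $L_a\cup K_a$. The resulting graph can therefore be built in four steps:

1. Start with the markers, which form an intersection graph of intervals.
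2. Add $z$ as a universal node.
3. For each $a$, add the nodes of $L_a$ one at a time, joining each to $K_a$ and to the earlier nodes of $L_a$.
4. Add the nodes of $D$ as universal nodes.

Chordality is preserved by adding a universal node or a node whose neighborhood is a clique. Hence this graph is chordal.

The edges from $D$ to $z$ cost $|D|W$. Every other added edge has one endpoint that is a variable or constraint, and another that is a variable, constraint, or marker. It costs at most $M\cdot M^3=W/M$. There are at most $N^2\le M$ such edges, so the total cost is at most $(|D|+1)W$.

*From a completion to a labeling.* Let $H$ be a chordal completion of cost $c<MW=M^6$. Adding an edge between two markers costs $M^6$, as does joining a variable to $z$. Neither kind of edge is added in $H$.

Let $D$ be the set of constraints adjacent to $z$ in $H$. Then $|D|\le c/W$. Consider a component $Q$ of the incidence graph of $\mathcal E\setminus D$. No node of $Q$ is adjacent to $z$ in $H$.

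Suppose $Q$ contains constraints $e,f$ with $I_e\cap I_f=\emptyset$. Their markers are nonadjacent in $H$ and are joined by a path whose interior lies in $Q$. Take a shortest such path in $H$. It is induced and has at least two edges. The anchor is adjacent to both its ends and to none of its interior nodes. This gives an induced cycle of length at least four, a contradiction.

So the intervals in each component intersect pairwise. Observation 2.1 gives a labeling that satisfies all constraints outside $D$. ∎

### B.3 Proof of Theorem 4.4

Call the variables, constraints, and guards *ordinary* nodes. Every non-edge of the constructed graph falls into one of the following cases.

| Pair | Cost of adding it |
|---|---|
| constraint and $z_0$ | $W$ |
| variable and $z_0$ | $MW$ |
| $g_e$ and $z_j$, with $j\le\ell_e$ | at least $MW$ |
| $g_e$ and $z_j$, with $j>\ell_e$ | at most $W/M$ |
| variable or constraint and $z_j$, with $j\ge1$ | at most $W/M$ |
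| two ordinary nodes | at most $M^{4k+2}=W/M$ |

*From a labeling to a completion.* Take an optimal labeling with violated set $D$. Let $L_a$ consist of the variables with label $a$, the satisfied constraints with value $a$, and the guards of those constraints. Put the guards of violated constraints in $L_k$.

Start with the single node $z_0$. For $a=1,\dots,k$, first add $z_a$ as a universal node, and then take the disjoint union with a clique on $L_a$. Finally add the nodes of $D$ and the apex as universal nodes. Neither operation creates an induced $P_4$ or $C_4$, so the result is trivially perfect.

The nodes $z_0,\dots,z_k$ form a clique, and a node of $L_a$ is adjacent to $z_j$ exactly when $j>a$. A satisfied constraint $e$ of value $a$ lies in $L_a$ together with its scope and its guard. Since $a\le r_e$, it also has all its original edges to markers. Thus the result contains the original graph.

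Every guard $g_e$ lies in some $L_a$ with $a\ge\ell_e$, and no variable is joined to $z_0$. So no edge from the second or third row of the table is added. The first row contributes $|D|W$. The last three rows contribute at most $N^2W/M\le W$.

*From a completion to a labeling.* Let $H$ be a gem-free completion of cost $c<MW$. Since $q$ is universal, $H-q$ has no induced $P_4$. No edge from the second or third row of the table is present.

Let $D$ be the set of constraints adjacent to $z_0$ in $H$, so $|D|\le c/W$. All ordinary nodes outside $D$ are nonadjacent to $z_0$.

Suppose two such nodes $u,v$ are adjacent in the original graph. If some $z_j$ were adjacent in $H$ to $u$ but not to $v$, then

$$z_0,\ z_j,\ u,\ v$$

would be an induced path. Hence $u$ and $v$ have the same neighbors among $z_0,\dots,z_k$.

Now let $Q$ be a component of the original graph restricted to ordinary nodes outside $D$. All nodes of $Q$ have the same neighbors among $z_0,\dots,z_k$ in $H$. Let $a$ be the largest index for which $z_a$ is nonadjacent to them. This index exists because $z_0$ is nonadjacent to them.

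If $Q$ contains a constraint $e$, it also contains $Y_e$ and $g_e$. The guard is nonadjacent to $z_{\ell_e}$, so $a\ge\ell_e$. The constraint is adjacent to every $z_j$ with $j>r_e$, so $a\le r_e$. Giving label $a$ to the variables in $Q$ therefore satisfies every constraint in $Q$. Variables in components with no constraint can be labeled arbitrarily. Only constraints in $D$ can be violated. ∎

### B.4 Proof of Corollaries 4.3 and 4.5

Suppose one of the completion problems has a polynomial-time $\alpha$-approximation, where we may take $\alpha$ to be an integer. We give a polynomial-time $2\alpha$-approximation for unweighted $\mathrm{minIL}_k$ for every fixed $k$. This contradicts Corollary 3.4.

Use Observation 2.1 to solve the instance if all its constraints can be satisfied. Otherwise $\mathit{OPT}^{IL}\ge1$. Build the weighted graph $(G,w)$ from Construction 2 for minimum fill-in, or from Construction 3 for $\mathcal C$-completion, with

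$$M=2\alpha N^2+1.$$

Since $k$ is fixed, $G^w$ has polynomial size. By the first part of Theorem 4.2 or 4.4, together with Lemma 4.1, it has a feasible completion of cost at most $2\,\mathit{OPT}^{IL}W$. In the second case, this uses the assumption that $\mathcal C$ contains every trivially perfect graph.

Run the assumed algorithm on $G^w$. Its output is chordal in the first case and gem-free in the second. Lemma 4.1 converts it into a completion of $(G,w)$ of the same type and cost

$$c\le2\alpha\,\mathit{OPT}^{IL}\,W\le2\alpha NW<MW.$$

The second part of Theorem 4.2 or 4.4 now gives a labeling with at most $c/W\le2\alpha\,\mathit{OPT}^{IL}$ violated constraints. ∎
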